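# Wavelet estimation of the derivatives of a regression function under random design and arbitrarily correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the derivative of order $m\ge1$ of a regression function. The design is i.i.d., with an unknown density between two known positive bounds. The errors are independent of the design but may depend on each other in any way. Over Besov balls $B^{s+m}_{p,r}$ with $p\ge2$, we determine the minimax mean integrated squared error up to constants for every bound $\Sigma$ on the error covariance, singular or not. It is of order $d^{-2s}$, where $d\ge1$ is the smallest number such that $\operatorname{tr}(I+d^{2(s+m)}\Sigma)^{-1}\le d$. At a given average variance, this is never slower than the usual rate, and it can be faster by a power of $n$. For stationary errors with a piecewise monotone spectral density, one estimator attains it without knowing the spectrum or the smoothness, provided that $d\le n/(\ln n)^2$. For $p<2$, $s>(2m+1)/p$ and errors with bounded average second moment, hard thresholding attains the usual rate up to a logarithm.

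**AMS 2000 subject classifications:** 62G08, 62G20, 62M10.

**Keywords and phrases:** Derivative estimation, Random design, Dependent errors, Wavelets, Besov balls, Minimax rates.

## 1. Introduction

We observe $(Y_1,X_1),\dots,(Y_n,X_n)$, where
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$
The $X_i$ are i.i.d. with density $g$ on $[0,1]$, and the vector $\xi=(\xi_1,\dots,\xi_n)$ is independent of them. The target is $f^{(m)}$, $m\ge1$, and the risk is the mean integrated squared error (MISE). We write $s$ for the smoothness of $f^{(m)}$, and $\beta=s+m$.

For i.i.d. errors with finite variance, known $g$ and boundary conditions on $f$, Chesneau (2014, Theorem 3.2) proved that an adaptive wavelet estimator attains the rate $(\ln n/n)^{2s/(2\beta+1)}$ over Besov balls. For unknown $g$ he obtained a slower, nonadaptive rate. He left two questions open: adaptation when $g$ is unknown, and dependent observations. On the first, Comte and Marie (2021), building on Baraud (2002), estimate $f'$ by least squares. They reach the rate $n^{-2s/(2\beta+1)}$ of Stone (1982) without estimating $g$, adaptively for i.i.d. sub-Gaussian errors.

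Dependent errors have mostly been studied for $m=0$. Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) showed that a random design removes much of the effect of long memory. In particular, under conditions on the covariance, Yang's minimax rate is the slower of the i.i.d. rate and the rate for estimating a mean. Xiao *et al.* (2003) and Linton and Mammen (2008) use the correlation to reduce the asymptotic variance, at the usual rate. For ellipsoids, Pathak *et al.* (2024) express the minimax risk of a general random linear model through an optimization problem involving the expected inverse of a random matrix. We know of no explicit rate for (1.1) that holds for all covariances.

This note gives such a rate. For a positive semidefinite $n\times n$ matrix $\Sigma$, set
$$d(\Sigma)=\min\big\{d\in[1,\infty):\ \operatorname{tr}(I+d^{2\beta}\Sigma)^{-1}\le d\big\}.\tag{1.2}$$
We suppose that $g$ is unknown but lies between two known positive constants, and prove three things.

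- For $p\ge2$ and errors with covariance at most $\Sigma$, the minimax MISE is of order $d(\Sigma)^{-2s}$. The constants depend on neither $n$ nor $\Sigma$.
- For $p\ge2$, this rate is attained adaptively when the errors are stationary with a piecewise monotone spectral density and $d\le n/(\ln n)^2$. For example, if $\xi_i=\epsilon_i-\epsilon_{i-1}$ with $(\epsilon_i)$ a white noise, the rate is $n^{-2s/(\beta+1)}$. The same estimator attains $n^{-2s/(2\beta+1)}$ for any errors with bounded average second moment.
- For $p<2$ and $s>(2m+1)/p$, Chesneau's rate remains attainable for any errors with bounded average second moment.

The main difficulty is that the errors can only be cancelled by combining observations across the sample, which rules out the usual sample splitting. We reuse the data instead, and control the resulting dependence by an inequality for random matrices acting on low-degree functions of the design.

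Section 2 recalls the facts needed on wavelets and Besov balls. Section 3 contains the estimators and the theorems, and Section 4 the proofs. The matrix inequality is proved in the Appendix.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the order on symmetric matrices, and $\mathbf 1=(1,\dots,1)^T$. We set $L=\ln n$ and $h(X)=(h(X_i))_{i\le n}$.

### 2.1. Wavelet basis

Fix an integer $N>m$. We use an orthonormal basis $\{\phi_{\tau,k}\}\cup\{\psi_{j,k}:j\ge\tau\}$ of $\mathbb L^2([0,1])$ of the type constructed by Cohen *et al.* (1993), of class $\mathcal C^N$ and with at least $N$ vanishing moments. The coefficients of a function $h$ are denoted by $c_{\tau,k}$ and $d_{j,k}$.

Let $V_j$ be the span of $\phi_{j,0},\dots,\phi_{j,2^j-1}$, and $P_j$ the orthogonal projection onto it. This space contains the constants. Each $\phi_{j,k}$ has support of length at most $C2^{-j}$, and
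$$\sum_k\phi_{j,k}(x)^2\le C2^j,\qquad \|h^{(m)}\|_2^2\le C\Big(\sum_kc_{\tau,k}^2+\sum_{j,k}2^{2jm}d_{j,k}^2\Big).\tag{2.1}$$
In particular, $\|h^{(m)}\|_2\le C2^{jm}\|h\|_2$ on $V_j$.

Put $V_j^0=\{h\in V_j:\int h=0\}$. Let $K_j(x)\in V_j^0$ be defined by $\langle K_j(x),h\rangle=h(x)$ for all $h\in V_j^0$. Then $\|K_j(x)\|_2^2\le C2^j$.

### 2.2. Besov balls

For $p,r\in[1,\infty]$, the ball $B^\beta_{p,r}(M)$ consists of the functions such that
$$\|(c_{\tau,k})_k\|_{\ell^p}+\Big\|\big(2^{j(\beta+1/2-1/p)}\|(d_{j,k})_k\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M.$$
Under the boundary conditions of Chesneau (2014), $f^{(m)}\in B^s_{p,r}(M)$ implies $f\in B^{\beta}_{p,r}(CM)$. We assume only the latter property.

Let $f\in B^\beta_{p,r}(M)$ with $s>(1/p-1/2)_+$. The remainder $u_j=f-P_jf$ satisfies
$$\|u_j\|_\infty\le C2^{-j(\beta-1/p)},\qquad \|u_j^{(k)}\|_2\le C2^{-j(\beta-k-(1/p-1/2)_+)},\quad k\in\{0,m\}.\tag{2.2}$$
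See, e.g., Härdle *et al.* (1998).

## 3. Results

### 3.1. Assumptions

Throughout, $m\ge1$, $s>0$ and $\beta=s+m<N$. We use two assumptions.

- **(H1)** The $X_i$ are i.i.d., and $c_*\le g\le C_*$ on $[0,1]$ for known constants $c_*,C_*>0$.
- **(H2)** The vector $\xi$ is independent of $(X_1,\dots,X_n)$.

The constants $c,C$ below may depend on the basis and on $m,s,p,M,c_*,C_*$, and also on $R,\kappa,\kappa'$ where these appear. They do not otherwise depend on $n$, $f$, $g$, $\Sigma$ or the law of $\xi$.

A *weight matrix* is a symmetric matrix $W$ with $0\preceq W\preceq I$ and $W\mathbf 1=0$. Any $U$ with $0\preceq U\preceq I$ yields the weight matrix
$$U^\circ=U^{1/2}PU^{1/2},$$
where $P$ is the projection onto the orthogonal complement of $U^{1/2}\mathbf 1$. For example, $\Pi=I^\circ=I-\mathbf 1\mathbf 1^T/n$.

### 3.2. Wavelet estimator: when a covariance bound is known

Let $\mathcal E(\Sigma)$ be the set of laws of $\xi$ such that $\mathbb E[(\xi-a\mathbf 1)(\xi-a\mathbf 1)^T]\preceq\Sigma$ for some $a\in\mathbb R$.

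**Linear wavelet estimator.** Let $d=d(\Sigma)$. If $d\le2^\tau+1$, set $\hat f_1^{(m)}=0$. Otherwise, let
$$W=\big((I+d^{2\beta}\Sigma)^{-1}\big)^\circ,$$
and let $J$ be the largest integer with $2^J\le\operatorname{tr}W$. Put $\rho=1-c_*/(2C_*)$, and let $t$ be the smallest integer with $\rho^t\le2^{-N}$.

Start from $h=0$. For $j=\tau,\dots,J$ in turn, apply the following update $t$ times:
$$h\ \longleftarrow\ h+\frac1{C_*\operatorname{tr}W}\sum_{i=1}^n\big[W(Y-h(X))\big]_i\,K_j(X_i).\tag{3.1}$$
The estimator $\hat f_1^{(m)}$ is the $m$-th derivative of the final $h$.

Each update is a gradient step for weighted least squares. The coarse-to-fine schedule comes from cascadic multigrid methods (Bornemann and Deuflhard (1996)). It is also close to the Monte Carlo scheme of Krieg (2019), which draws a new sample at each level.

**Theorem 3.1.** *Suppose that (H1) and (H2) hold. There are constants $c,C>0$ such that the following holds for every $n$ and every positive semidefinite $\Sigma$.*

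*(i) If $p\ge2$, $f\in B^\beta_{p,r}(M)$ and the law of $\xi$ belongs to $\mathcal E(\Sigma)$, then*
$$\mathbb E\|\hat f_1^{(m)}-f^{(m)}\|_2^2\le C\,d(\Sigma)^{-2s}.$$

*(ii) If $p\ge1$ and $\xi\sim\mathcal N(0,\Sigma)$, then every estimator $\hat T$, even one using $g$ and $\Sigma$, satisfies*
$$\sup_{f\in B^\beta_{p,r}(M)}\mathbb E\|\hat T-f^{(m)}\|_2^2\ge c\,d(\Sigma)^{-2s}.$$

For $p\ge2$, the minimax rate therefore depends on $\Sigma$ only through its eigenvalues. By Jensen's inequality, $d(\Sigma)\ge d(\sigma^2I)$ for $\sigma^2=\operatorname{tr}\Sigma/n$. Thus white noise has the slowest rate among all covariances with a given average variance.

### 3.3. Wavelet estimators: when the covariance is unknown

**Adaptive weighted wavelet estimator.** We first build a family of weight matrices. Put $\eta=1/(2N+1)$ and $\Delta=n^{\eta-1}$. Fix a nonzero $\chi\in\mathcal C^\infty(\mathbb R)$ with compact support in $(0,1)$ and $0\le\chi\le1$.

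Choose a point $\lambda_0\in\Delta\mathbb Z\cap[0,\pi]$, a sign $\pm$, and a nonincreasing sequence $(b_k)_{0\le k\le\log_2n}$ with values in $\{0\}\cup\{2^{-l}:0\le l\le\log_2n\}$. On $[0,\pi]$, set
$$b(\lambda)=b_k\quad\text{if }\pm(\lambda-\lambda_0)\in[2^k\Delta,2^{k+1}\Delta),$$
and $b(\lambda)=0$ elsewhere. Extend $b$ to an even function, and define
$$(U_b)_{il}=\chi(i/n)\chi(l/n)\frac1{2\pi}\int_{-\pi}^\pi b(\lambda)\cos((i-l)\lambda)\,d\lambda .$$
Then $0\preceq U_b\preceq I$. Let $\mathcal W$ consist of $\Pi$ and all the $U_b^\circ$. There are at most $4n^2$ sequences $(b_k)$, so $\mathcal W$ has $O(n^3)$ elements.

Let $\kappa$ be a large enough constant, depending only on the basis, $m$, $c_*$ and $C_*$. A pair $a=(j,W)$ with $j\ge\tau$ and $W\in\mathcal W$ is *admissible* if
$$2^j\ge n^\eta,\qquad \kappa\,2^j\big(1+L^2\max_iW_{ii}\big)\le\operatorname{tr}W.\tag{3.2}$$
For such a pair, let $\hat f_a$ be the minimizer of $(Y-h(X))^TW(Y-h(X))$ over $V_j^0$ that has the smallest norm. Set
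$$\operatorname{pen}(a)=\kappa\,2^{j(m+1/2)}\frac{|W(Y-\hat f_a(X))|}{\operatorname{tr}W}.$$
Following Goldenshluger and Lepski (2011), choose an admissible $\hat a$ that minimizes
$$\operatorname{crit}(a)=\operatorname{pen}(a)+\max_{a':\,j'\ge j}\big(\|\hat f_a^{(m)}-\hat f_{a'}^{(m)}\|_2-\operatorname{pen}(a')\big)_+,$$
where the maximum runs over admissible pairs $a'=(j',W')$. We define $\hat f_2^{(m)}=\hat f_{\hat a}^{(m)}$. If its $\mathbb L^2$ norm exceeds $n$, or if no pair is admissible, we use $0$ instead.

The next bound holds for every realization of the errors.

**Theorem 3.2.** *Suppose that (H1) and (H2) hold and that $f\in B^\beta_{p,r}(M)$ with $p\ge2$. For $n$ large enough,*
$$\mathbb E\big(\|\hat f_2^{(m)}-f^{(m)}\|_2^2\,\big|\,\xi\big)\le C\min_{(j,W)\ \mathrm{admissible}}\Big(2^{j(2m+1)}\frac{|W\xi|^2}{(\operatorname{tr}W)^2}+2^{-2js}\Big).$$
*In particular, if $\mathbb E|\xi|^2\le Rn$, the MISE is at most $Cn^{-2s/(2\beta+1)}$.*

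Now let the errors be weakly stationary with spectral density $S$, so that
$$\operatorname{Cov}(\xi_i,\xi_l)=\frac1{2\pi}\int_{-\pi}^\pi S(\lambda)\cos((i-l)\lambda)\,d\lambda.$$
We write $S\in\mathcal S(R)$ if $\operatorname{Var}\xi_1\le R$ and $S_0\le S\le RS_0$ for an even function $S_0$ that is monotone on each of at most $R$ intervals partitioning $[0,\pi]$. Zeros, poles and gaps are allowed. Define
$$d_n(S)=\min\Big\{d\ge1:\ \frac n{2\pi}\int_{-\pi}^\pi\frac{d\lambda}{1+d^{2\beta}S(\lambda)}\le d\Big\}.$$

**Theorem 3.3.** *Suppose that (H1) and (H2) hold, that $p\ge2$ and that $S\in\mathcal S(R)$. For $n$ large enough,*
$$\sup_{f\in B^\beta_{p,r}(M)}\mathbb E\|\hat f_2^{(m)}-f^{(m)}\|_2^2\le C\Big(\min\Big(d_n(S),\frac n{(\ln n)^2}\Big)\Big)^{-2s}.$$
*If the errors are Gaussian, every estimator has maximal MISE at least $c\,d_n(S)^{-2s}$, even if it uses $S$, $g$ and $s$.*

**Remark 3.1.** Suppose that $S(\lambda)$ is of the order of $\prod_k|\lambda-\lambda_k|^{2\alpha_k}$ on $[0,\pi]$, with finitely many distinct $\lambda_k$ and all $\alpha_k>-1/2$. This covers stationary ARMA and fractional ARIMA errors, invertible or not. Put $\alpha=\max(0,\max_k\alpha_k)$. Theorem 3.3 gives the following rates, all attained by the same estimator.

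| Case | Order of $\int(1+xS)^{-1}$ as $x\to\infty$ | Minimax MISE |
|---|---|---|
| $\alpha<1/2$ | $x^{-1}$ | $n^{-2s/(2s+2m+1)}$ |
| $\alpha=1/2$ | $x^{-1}\ln x$ | $(n\ln n)^{-2s/(2s+2m+1)}$ |
| $\alpha>1/2$ | $x^{-1/(2\alpha)}$ | $n^{-2\alpha s/(s+m+\alpha)}$ |

**Hard thresholding wavelet estimator.** We finally consider $p<2$. Let $\hat\sigma$ be the smallest power of two that is at least $1+|Y|/\sqrt n$. Let $Y_i'$ be $Y_i$ clipped to $[-\hat\sigma n^{1/3},\hat\sigma n^{1/3}]$. Truncation plays the same role here as in Delyon and Juditsky (1996) and Chesneau (2014).

Let $j_1$ be the largest integer with $2^{j_1}\le n^{3/10}$, and let $\tilde f$ minimize $|\Pi(Y'-h(X))|$ over $V_{j_1}^0$. Delete the coefficients $d_{j,k}$ of $\tilde f$ whose modulus is below $\kappa'\hat\sigma\sqrt{L/n}$. Here $\kappa'$ is large enough in terms of the basis, $c_*$, $C_*$ and $M$. The estimator $\hat f_3^{(m)}$ is the $m$-th derivative of the result, replaced by $0$ if its $\mathbb L^2$ norm exceeds $n$.

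**Theorem 3.4.** *Suppose that (H1) and (H2) hold, that $\mathbb E|\xi|^2\le Rn$, and that $f\in B^\beta_{p,r}(M)$ with $p\in[1,2)$ and $s>(2m+1)/p$. For $n$ large enough,*
$$\mathbb E\|\hat f_3^{(m)}-f^{(m)}\|_2^2\le C\Big(\frac{\ln n}n\Big)^{2s/(2\beta+1)}.$$

**Remark 3.2.** The condition $p\ge2$ cannot be removed from Theorem 3.1(i). For $\Sigma=0$ we have $d(\Sigma)=n$. However, the design misses a bump of width $c/n$ and height $cn^{-\beta+1/p}$ with probability bounded away from zero. The minimax MISE is thus at least $cn^{-2(s-1/p+1/2)}$, which is of larger order than $n^{-2s}$ when $p<2$.

**Conclusion and perspective.** For $m\ge1$ and $p\ge2$, equation (1.2) gives the minimax rate for every covariance bound. We have not found the analogous formula for $p<2$. Optimal adaptation also remains open outside $\mathcal S(R)$, and when $d_n(S)$ is of larger order than $n/(\ln n)^2$.

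## 4. Proofs

We begin with notation and three estimates used in several proofs.

The definition of $W=U^\circ$ gives $W\Sigma W\preceq\|U^{1/2}\Sigma U^{1/2}\|\,W$. Hence, for errors in $\mathcal E(\Sigma)$,
$$W\preceq U,\qquad \operatorname{tr}W\ge\operatorname{tr}U-1,\qquad \mathbb E|W\xi|^2\le\|U^{1/2}\Sigma U^{1/2}\|\operatorname{tr}W.\tag{4.1}$$

For a weight matrix $W$, put $D=\operatorname{tr}W$ and
$$f_j=P_jf-\int f,\qquad \Phi_jy=\sum_iy_iK_j(X_i),\qquad \hat G_j=\frac1D\sum_{i,l}W_{il}\,K_j(X_i)\otimes K_j(X_l).$$
Let $G_j$ be the covariance operator of $K_j(X_1)$. For $h\in V_j^0$ we have $\langle h,G_jh\rangle=\min_a\int(h-a)^2g$, so $c_*I\preceq G_j\preceq C_*I$. Since $W\mathbf 1=0$, centering the $K_j(X_i)$ changes neither $\hat G_j$ nor $\Phi_jWy$.

A square integrable random vector $F$ has *degree at most $q$* if it is a sum of functions of at most $q$ of the $X_i$. We write $\|F\|_*$ for its root mean square norm over the design, with $\xi$ fixed. By Lemma A.1(i), such an $F$ with values in $V_j^0$ satisfies
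$$\|(\hat G_j-G_j)F\|_*\le C(q+1)^2\sqrt{2^j/D}\,\|F\|_*\qquad\text{if }2^j\le D.\tag{4.2}$$

By Lemma A.1(ii), each admissible pair satisfies, with probability at least $1-n^{-2N-6}$,
$$\|\hat G_j-G_j\|\le C_0\Big(\frac{2^j(1+L^2\max_iW_{ii})}{D}\Big)^{1/2}\le\frac{C_0}{\sqrt\kappa}.\tag{4.3}$$
Here and below, $C_0$ denotes constants that depend only on the basis, $m$, $c_*$ and $C_*$.

**Proof of Theorem 3.1(i).** Write $d=d(\Sigma)$ and $\delta=d^{-\beta}$. The case $d\le2^\tau+1$ is immediate, because $\|f^{(m)}\|_2\le C$.

Otherwise, equality holds in (1.2). The matrix $U=(I+\Sigma/\delta^2)^{-1}$ satisfies $\|U^{1/2}\Sigma U^{1/2}\|\le\delta^2$. By (4.1),
$$d-1\le D\le d,\qquad \mathbb E|W\xi|^2\le\delta^2D.$$

At level $j$, the update (3.1) changes the error $e=h-f_j$ into
$$T_je+\frac{\Phi_jW\xi+\Phi_jWu_j(X)}{C_*D},\qquad T_j=I-\hat G_j/C_*.$$
On entering level $j$, the term $f_{j-1}-f_j$ is added to the error, where $f_{\tau-1}=0$. The final error is therefore the sum of all these source terms, each multiplied by the operators $T_{j'}$ of the later updates.

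*The sources.* They have degree at most $2$. First, $\|f_j-f_{j-1}\|_2\le C2^{-j\beta}$. Next, by independence and centering,
$$\|D^{-1}\Phi_jW\xi\|_*\le C2^{j/2}|W\xi|/D\le C|W\xi|/\sqrt D.$$
Finally, consider the map $x\mapsto(K_j(x),2^{j\beta}u_j(x))\in V_j^0\oplus\mathbb R$. By (2.2) and $p\ge2$, its covariance has norm at most $C$, and its squared norm is at most $C2^j$. Apply Lemma A.1(i) to its centered and rescaled version, with the constant vector $F=(0,1)$. This gives
$$\|D^{-1}\Phi_jWu_j(X)\|_*\le C2^{-j\beta}.$$

*Their propagation.* We have $\|I-G_j/C_*\|\le\rho$, $\rho\ge1/2$ and $2^J\le D$. For $F$ of degree at most $q$, (4.2) gives
$$\|T_jF\|_*\le\rho\big(1+C(q+1)^22^{-(J-j)/2}\big)\|F\|_*.$$
Moreover, $T_jF$ has degree at most $q+2$.

A source introduced at level $J-l$ goes through at least $tl$ updates, and through at most $t$ at each level. Its degree never exceeds $2t(l+1)+2$. Its norm is thus multiplied by at most
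$$\rho^{tl}\prod_{i\ge0}\big(1+C(l+1)^22^{-i/2}\big)^t\le2^{-Nl}\exp\big(C\ln^2(l+2)\big).$$
Here we used $\sum_{i\ge0}\ln(1+x2^{-i/2})\le C\ln^2(x+2)$ for $x\ge0$.

There are at most $2t+1$ sources per level, and $\beta<N$. The final error therefore satisfies
$$\|e\|_*\le C\sum_{l\ge0}2^{-Nl}e^{C\ln^2(l+2)}\Big(2^{-(J-l)\beta}+\frac{|W\xi|}{\sqrt D}\Big)\le C\Big(2^{-J\beta}+\frac{|W\xi|}{\sqrt D}\Big).$$
Since $2^J$ is of order $d$, integrating over $\xi$ gives $\mathbb E\|e\|_2^2\le Cd^{-2\beta}$. By (2.1) and (2.2), the MISE is at most $C2^{2Jm}d^{-2\beta}+C2^{-2Js}\le Cd^{-2s}$. $\square$

**Proof of Theorem 3.1(ii).** We use the van Trees argument (see Gill and Levit (1995)), restricted to a subspace that depends on the design. Keep $d$ and $\delta$ as above, and let $K=\lceil8d\rceil$. For $\theta\in[-1,1]^K$, set
$$f_\theta=\varepsilon\sum_{k=0}^{K-1}\theta_k\chi_k,\qquad \chi_k(x)=\chi(Kx-k),\qquad \varepsilon=c_1K^{-\beta}.$$
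The wavelet coefficients of $f_\theta$ are bounded by $C\varepsilon2^{-j/2}\min(1,(K2^{-j})^N)$. So $f_\theta\in B^\beta_{p,r}(M)$ for a small enough $c_1\le1$.

Project $\hat T$ onto the closed convex set $\{f_\theta^{(m)}\}$. This defines $\hat\theta\in[-1,1]^K$ such that
$$\|\hat T-f_\theta^{(m)}\|_2^2\ge c\,\varepsilon^2K^{2m-1}|\hat\theta-\theta|^2.\tag{4.4}$$
Give $\theta$ the prior density $\varpi(\theta)=\prod_k\cos^2(\pi\theta_k/2)$ on $[-1,1]^K$. It is of class $\mathcal C^1$ on $\mathbb R^K$, and its Fisher information is $\pi^2I$.

Let $E_0$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at most $\delta^2$. Let $\Lambda$ be the inverse of $\Sigma$ on $E_0^\perp$, extended by $0$ on $E_0$. From (1.2),
$$\dim E_0\le2d,\qquad \delta^2\operatorname{tr}\Lambda\le2d.$$
Put $\Psi=(\chi_k(X_i))_{i,k}$ and $\nu=(\mathbb E\chi_k(X_1))_k$, and define
$$H=\{h\in\mathbb R^K:\ \nu^Th=0,\ \Psi h\perp E_0\}.$$
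Then $\dim H\ge K-2d-1\ge K/2$.

Fix the design and $h\in H$. The shift $(\theta,\xi)\mapsto(\theta+xh,\xi-x\varepsilon\Psi h)$ leaves $Y$, and hence $\hat\theta$, unchanged. Since $\Psi h\in E_0^\perp$, the shift of $\xi$ stays in the range of $\Sigma$, on which $\xi$ has a Gaussian density. Make this change of variables in the expectation of $\langle\hat\theta-\theta,h\rangle$, and differentiate at $x=0$. We obtain
$$\mathbb E\big(\langle\hat\theta-\theta,h\rangle\,\langle h,\nabla\ln\varpi(\theta)+\varepsilon\Psi^T\Lambda\xi\rangle\,\big|\,X\big)=|h|^2.$$
Let $P_H$ be the projection onto $H$, and $\zeta=P_H(\nabla\ln\varpi(\theta)+\varepsilon\Psi^T\Lambda\xi)$. Summing over an orthonormal basis of $H$ gives $\mathbb E\langle\hat\theta-\theta,\zeta\rangle\ge K/2$.

On $H$, the matrix $\Psi$ coincides with $\bar\Psi=\Psi-\mathbf 1\nu^T$. The rows of $\bar\Psi$ are independent and centered, with mean squared norm at most $1$. Hence
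$$\mathbb E|\zeta|^2\le\pi^2K+\varepsilon^2\,\mathbb E\operatorname{tr}(\bar\Psi^T\Lambda\bar\Psi)\le\pi^2K+\delta^2\operatorname{tr}\Lambda\le CK.$$
By the Cauchy–Schwarz inequality, $\mathbb E|\hat\theta-\theta|^2\ge cK$. By (4.4), the Bayes risk is at least $cK^{-2s}\ge cd^{-2s}$. $\square$

**Proof of Theorem 3.2.** We work conditionally on $\xi$. Fix an admissible pair $a=(j,W)$ and put $w=W\xi$.

*Step 1: three bounds.* We claim that, with probability at least $1-Cn^{-2N-6}$,
$$\|\hat G_j-G_j\|\le c_*/2,\qquad |W^{1/2}u_j(X)|\le C\sqrt D\,2^{-j\beta},\qquad \|\Phi_jw\|_2\le C_02^{j/2}|w|.\tag{4.5}$$
The first bound is (4.3), for $\kappa$ large. The second follows from Lemma A.1(ii) applied to the centered and rescaled scalar function $2^{j\beta}u_j$, using (2.2) and (3.2).

We prove the third for any fixed $w\ne0$ with $\sum_iw_i=0$. For such a $w$, we may center the $K_j(X_i)$. Write $w=w'+w''$, where $w'$ keeps the entries of modulus greater than $|w|/L$.

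The matrix $w''w''^T/|w|^2$ has trace at most $1$ and diagonal entries at most $L^{-2}$. Lemma A.1(ii), applied to this matrix, bounds the contribution of $w''$ by $C_02^{j/2}|w|$.

The vector $w'$ has at most $L^2$ nonzero entries. The probability that the support of some $\phi_{j,k}$ contains at least $k_0$ of the corresponding design points is at most $2^j(C_0L^22^{-j})^{k_0}$. Since $2^j\ge n^\eta$, this is at most $Cn^{-2N-6}$ for some $k_0$ depending only on $N$. Outside this event,
$$\|\Phi_jw'\|_2^2\le\sum_k\Big(\sum_iw_i'\phi_{j,k}(X_i)\Big)^2\le k_0\sum_iw_i'^2\sum_k\phi_{j,k}(X_i)^2\le C_02^j|w|^2.$$
The centering adds at most $\|g\|_2\sum_i|w_i'|\le C_0L|w|\le C_02^{j/2}|w|$ to the norm. This proves (4.5).

There are $O(n^4)$ admissible pairs. So (4.5) holds for all of them on an event of probability at least $1-Cn^{-2N-2}$. Steps 2 and 3 take place on this event.

*Step 2: the penalty.* Put $v=2^{j/2}|w|/D$ and $\hat v=2^{j/2}|W(Y-\hat f_a(X))|/D$. The normal equations give
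$$e:=\hat f_a-f_j=\hat G_j^{-1}D^{-1}\Phi_j\big(w+Wu_j(X)\big).$$
Since $\|\Phi_jW^{1/2}\|^2=D\|\hat G_j\|$, (4.5) yields $\|e\|_2\le C_0v+C2^{-j\beta}$. It follows that
$$|\hat v-v|\le\frac{2^{j/2}}D\,|W^{1/2}(u_j-e)(X)|\le\kappa^{-1/2}\big(C_0v+C2^{-j\beta}\big)\le\frac v2+C2^{-j\beta}.$$
Using (2.1) and (2.2), we obtain for $\kappa$ large enough
$$\|\hat f_a^{(m)}-f^{(m)}\|_2\le\operatorname{pen}(a)+C2^{-js},\qquad \operatorname{pen}(a)\le C(2^{jm}v+2^{-js}).\tag{4.6}$$

*Step 3: the selection.* By (4.6), $\operatorname{crit}(\hat a)\le\operatorname{crit}(a)\le2\operatorname{pen}(a)+C2^{-js}$. Let $\hat\jmath$ be the level of $\hat a$. If $\hat\jmath\le j$, then
$$\|\hat f_{\hat a}^{(m)}-\hat f_a^{(m)}\|_2\le\operatorname{crit}(\hat a)+\operatorname{pen}(a).$$
If $\hat\jmath>j$, then (4.6) gives $\|\hat f_{\hat a}^{(m)}-f^{(m)}\|_2\le\operatorname{crit}(\hat a)+C2^{-js}$. In both cases,
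$$\|\hat f_{\hat a}^{(m)}-f^{(m)}\|_2\le C(2^{jm}v+2^{-js}).$$

Once $n\ge2\|f^{(m)}\|_2$, the final replacement by $0$ cannot increase the error. The complement of the good event contributes at most $Cn^{-2N}\le C2^{-2js}$. This proves the first assertion.

For the second, take $W=\Pi$ and $2^j$ of order $n^{1/(2\beta+1)}$. This pair is admissible for large $n$. $\square$

**Proof of Theorem 3.3.** Write $d=d_n(S)$ and $\delta=d^{-\beta}$, and let $\Sigma$ be the covariance matrix of $\xi$. Integrals without limits and convolutions are taken over the circle, with the measure $d\lambda/(2\pi)$. For $x\in\mathbb C^n$, let $\mathcal Fx(\lambda)=\sum_lx_le^{-\mathrm il\lambda}$, so that $x^*\Sigma x=\int S|\mathcal Fx|^2$.

*Lower bound.* For each $i$,
$$\big[(I+\Sigma/\delta^2)^{-1}\big]_{ii}=\sup_{x\in\mathbb R^n}\Big(2x_i-\int(1+S/\delta^2)|\mathcal Fx|^2\Big)\le\int(1+S/\delta^2)^{-1},$$
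because $x_i\le\int|\mathcal Fx|$. Hence $d(\Sigma)\le d$, and Theorem 3.1(ii) applies.

*Upper bound: choice of $b$.* By Jensen's inequality, $cn^{1/(2\beta+1)}\le d\le n$. So $n\Delta=o(d)$, and for large $n$ equality holds in the definition of $d$. There is therefore an interval $(\lambda_1,\lambda_2)\subset[0,\pi]$ on which $b^*=(1+S_0/\delta^2)^{-1}$ is monotone and
$$n\int_{\lambda_1}^{\lambda_2}b^*(\lambda)\,d\lambda\ge d/R.$$
Suppose that $b^*$ is nonincreasing there; the other case is symmetric. Redefine $b^*$ as $0$ on $[\lambda_2,\infty)$.

We approximate $b^*$ on a geometric partition, as in Birgé (1987). Take $\lambda_0\in\Delta\mathbb Z\cap(\lambda_1,\lambda_1+\Delta]$ and the sign $+$. Let $b_k$ be the largest permitted value not exceeding $b^*(\lambda_0+2^{k+2}\Delta)$. Then $b_k\ge\frac12b^*(\lambda_0+2^{k+2}\Delta)-1/n$, and monotonicity gives
$$\int_0^\pi b(\lambda)\,d\lambda\ge\frac18\int_{\lambda_0+4\Delta}^{\lambda_2}b^*(\lambda)\,d\lambda-\frac\pi n\ge\frac{cd}n.\tag{4.7}$$
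If $\lambda>0$, $b(\lambda)>0$ and $|\lambda'-\lambda|\le\Delta$, then $\lambda'\in(\lambda_1,\lambda_2)$ and $b(\lambda)\le b^*(\lambda')$. Consequently,
$$b(\lambda)S(\lambda')\le R\delta^2\qquad\text{whenever }|\lambda'-\lambda|\le\Delta.\tag{4.8}$$

*Upper bound: the noise.* Let $\gamma=\mathcal F\big((\chi(l/n))_l\big)$. Summation by parts gives $|\gamma(\lambda)|\le C_kn(1+n|\lambda|)^{-k}$ on $[-\pi,\pi]$, for every $k$. In particular, $\int|\gamma|\le C$. By (4.8) and $\delta\ge n^{-N}$, a large enough $k$ gives
$$b\cdot(|\gamma|*S)\le C\delta^2+C_kRn^{1-k\eta}\le C\delta^2.$$

We can write $U_b=A^*A$, where $Ax=\sqrt b\,(\gamma*\mathcal Fx)$. The adjoint satisfies $\mathcal FA^*y=\gamma*(\sqrt b\,y)$. By the Cauchy–Schwarz inequality,
$$|\Sigma^{1/2}A^*y|^2=\int S\,|\gamma*(\sqrt b\,y)|^2\le C\int b\,|y|^2\,(|\gamma|*S)\le C\delta^2\int|y|^2.$$
Thus $\|U_b^{1/2}\Sigma U_b^{1/2}\|=\|\Sigma^{1/2}A^*\|^2\le C\delta^2$.

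Put $W=U_b^\circ$. By (4.1), (4.7) and the formula for the diagonal of $U_b$,
$$D\ge cd,\qquad \max_iW_{ii}\le CD/n,\qquad \mathbb E|W\xi|^2\le C\delta^2D.$$
So $(j,W)$ is admissible for some $j$ with $2^j$ of order $\min(d,n/L^2)$. By Theorem 3.2, the MISE is at most
$$C\big(2^{j(2m+1)}\delta^2/D+2^{-2js}\big)\le C2^{-2js}.\qquad\square$$

**Proof of Theorem 3.4.** We work conditionally on $\xi$, with $j=j_1$, $W=\Pi$ and $D=n-1$. The assumptions imply $s>3/2$ and $\beta-1/p>2$. Hence $\|f\|_\infty\le C_0M$ and $\|u_j\|_\infty\le Cn^{-3/5}$.

The variable $\hat\sigma$ takes a bounded number of values, all of order $1+|\xi|/\sqrt n$. By a union bound, it suffices to analyse the procedure with $\hat\sigma$ replaced by one such value $\sigma$.

Let $\xi'$ be $\xi$ clipped at $\sigma n^{1/3}$, and write $Y'=f(X)+\xi'+y$. Then $|y_i|\le2\|f\|_\infty$, and $y_i=0$ unless $|\xi_i|>\sigma n^{1/3}/2$. So $\sum_i|y_i|\le Cn^{1/3}$. With $w=\Pi\xi'$,
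$$\tilde f-f_j=\hat G_j^{-1}D^{-1}\Phi_j\big(w+\Pi u_j(X)+\Pi y\big).$$

The pair $(j,\Pi)$ is admissible for large $n$. Thus (4.3) and the third bound of (4.5) hold with probability at least $1-Cn^{-2N-6}$. On that event, in $\mathbb L^2$ norm:

- the term in $u_j$ is at most $Cn^{-3/5}$;
- the term in $y$ is at most $C2^{j/2}n^{-2/3}\le Cn^{-31/60}$;
- replacing $\hat G_j^{-1}$ by $G_j^{-1}$ in the term in $w$ costs at most $C\sigma L2^j/n\le C\sigma Ln^{-7/10}$.

Each basis coefficient of $D^{-1}G_j^{-1}\Phi_jw$ has the form $D^{-1}\sum_iw_ih(X_i)$, where $h$ is deterministic, $\|h\|_2\le C_0$ and $\|h\|_\infty\le C_02^{j/2}$. We have $\sum_iw_i=0$, $|w|\le C\sigma\sqrt n$ and $\max_i|w_i|\le2\sigma n^{1/3}$. By Bernstein's inequality, all these coefficients are bounded by $C\sigma(\sqrt{L/n}+Ln^{-31/60})$ with probability at least $1-Cn^{-3}$. This constant $C$ depends only on the basis, $c_*$, $C_*$ and $M$.

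Put $\lambda=\kappa'\sigma\sqrt{L/n}$. With probability at least $1-Cn^{-3}$, every coefficient of $\tilde f-f_j$ is then at most $\lambda/2$ in modulus. After thresholding, the error on $d_{l,k}$ is at most $3\min(|d_{l,k}|,\lambda)$. By (2.1) and (2.2), the squared loss is at most
$$C\Big(\lambda^2+\sum_{l\ge\tau}2^{2lm}\min\big(2^l\lambda^2,\ \lambda^{2-p}2^{-l(p\beta+p/2-1)}\big)+2^{-2j_1(s-1/p+1/2)}\Big).$$

Since $p(\beta+1/2)>2m+1$, splitting the sum at $2^{l(2\beta+1)}=\lambda^{-2}$ bounds it by $C(\lambda^{4s/(2\beta+1)}+\lambda^2)$. The last term is at most $Cn^{-2s/5}\le Cn^{-2s/(2\beta+1)}$, because $s-1/p+1/2\ge2s/3$ and $2\beta+1>5$. The exceptional event contributes at most $C/n$.

The conditional MISE is therefore at most $C(1+|\xi|^2/n)(L/n)^{2s/(2\beta+1)}$. Integrating over $\xi$ completes the proof. $\square$

## Appendix

The proof of the following lemma splits a multiplication operator into creation, annihilation and conservation parts, a classical device in quantum probability (Meyer (1993)). Bounds related to part (ii) follow from the universality theory of Brailovskaya and van Handel (2024). Part (i) contains no logarithm, which is why Theorem 3.1 is sharp for every $\Sigma$.

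**Lemma A.1.** *Let $X_1,\dots,X_n$ be i.i.d. Let $z$ take values in $\mathbb R^k$, with $\mathbb Ez(X_1)=0$, $|z|^2\le B$ and covariance $G\preceq I$. Let $W$ be symmetric with $0\preceq W\preceq I$. Put $D=\operatorname{tr}W$, $\mu=\max_iW_{ii}$ and*
$$\Gamma=\sum_{i,l}W_{il}\,z(X_i)z(X_l)^T,\qquad \vartheta_q=\sqrt{B+q}+q\sqrt{\mu B}.$$

*(i) There is a universal constant $C$ such that every $\mathbb R^k$-valued $F$ of degree at most $q$ satisfies*
$$\|(\Gamma-DG)F\|_*\le C\big(\sqrt D\,\vartheta_{q+2}+\vartheta_{q+2}^2\big)\|F\|_*.$$

*(ii) If $n\ge\max(k,3)$ and $A>0$, then, with probability at least $1-n^{-A}$,*
$$\|\Gamma-DG\|\le C_A\big(\sqrt D\,\vartheta_L+\vartheta_L^2\big).$$

**Proof.** Here $\langle\cdot,\cdot\rangle$ is the inner product associated with $\|\cdot\|_*$. Let $E_i$ denote integration in $X_i$, and let $Q_i=\mathrm{Id}-E_i$. These are commuting orthogonal projections. They give the orthogonal Hoeffding decomposition
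$$F=\sum_{T\subset\{1,\dots,n\}}F_T,\qquad F_T=\prod_{i\in T}Q_i\prod_{i\notin T}E_i\,F.$$
The degree of $F$ is at most $q$ exactly when $F_T=0$ for all $T$ with more than $q$ elements. In that case $\sum_i\|Q_iF\|_*^2\le q\|F\|_*^2$.

For a scalar random variable $y$, put $\partial_{ia}y=E_i[z_a(X_i)y]$. Since $z$ is centered and $G\preceq I$, we have $\sum_a\|\partial_{ia}y\|_*^2\le\|Q_iy\|_*^2$. For $y$ of degree at most $q$, this gives
$$\sum_{i,a}\|\partial_{ia}y\|_*^2\le q\|y\|_*^2.\tag{A.1}$$
We also have, for $i\ne l$,
$$\langle z_a(X_i)E_iy,\ z_b(X_l)E_ly'\rangle=\langle\partial_{lb}y,\ \partial_{ia}y'\rangle.\tag{A.2}$$
Indeed, both sides equal the expectation of $E_iE_l[z_b(X_l)y]\cdot E_iE_l[z_a(X_i)y']$.

Let $v_i$ be the $i$-th column of $W^{1/2}$, and $Z=\sum_iv_iz(X_i)^T$. Then $\Gamma=Z^TZ$. Since $z$ is centered, $ZF=Z_+F+Z_-F+Z_0F$, where
$$Z_+F=\sum_iv_i\,z(X_i)^TE_iF,\qquad Z_-F=\sum_iv_i\,E_i[z(X_i)^TF],\qquad Z_0F=\sum_iv_i\,Q_i[z(X_i)^TQ_iF].$$
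Let $F$ and $F'$ have degree at most $q$.

*The operator $Z_0$.* It preserves each Hoeffding component, and only the indices $i\in T$ act on $F_T$. Since $|v_i|^2\le\mu$,
$$\|Z_0F\|_*\le q\sqrt{\mu B}\,\|F\|_*.$$

*The operator $Z_-$.* Put $y_i=E_i[z(X_i)^TF]$ and $\omega^2=\sum_i\|y_i\|_*^2$. As $W\preceq I$, we have $\|Z_-F\|_*\le\omega$. Each $y_i$ has degree at most $q$ and satisfies $y_i=E_iy_i$. By (A.2), the Cauchy–Schwarz inequality and (A.1),
$$\Big\|\sum_iz(X_i)y_i\Big\|_*^2=\omega^2\operatorname{tr}G+\sum_{i\ne l}\sum_a\langle\partial_{la}y_i,\partial_{ia}y_l\rangle\le(B+q)\,\omega^2.$$
Since $\omega^2=\langle F,\sum_iz(X_i)y_i\rangle$, it follows that
$$\|Z_-F\|_*\le\sqrt{B+q}\,\|F\|_*.$$

*The operator $Z_+$.* Separating the diagonal terms and using (A.2),
$$\langle Z_+F,Z_+F'\rangle=D\langle F,GF'\rangle-\sum_iW_{ii}\langle Q_iF,GQ_iF'\rangle+\sum_{a,b}\sum_{i\ne l}W_{il}\langle\partial_{lb}F_a,\partial_{ia}F'_b\rangle.$$
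The second term is at most $q\|F\|_*\|F'\|_*$ in modulus. So is the third, by (A.1) and $\|W-\operatorname{diag}W\|\le1$. In particular, $\|Z_+F\|_*\le\sqrt{D+2q}\,\|F\|_*$.

Combining the three estimates gives
$$|\langle(\Gamma-DG)F,F'\rangle|\le\big(2q+2\vartheta_q\sqrt{D+2q}+\vartheta_q^2\big)\|F\|_*\|F'\|_*\le C\big(\sqrt D\,\vartheta_q+\vartheta_q^2\big)\|F\|_*\|F'\|_*.$$
The vector $F'=(\Gamma-DG)F$ has degree at most $q+2$. Applying the last inequality with $q+2$ in place of $q$ proves (i).

For (ii), let $q=\lceil L\rceil$ and let $e_1,\dots,e_k$ be the canonical basis of $\mathbb R^k$. Applying (i) $q$ times,
$$\mathbb E\|\Gamma-DG\|^{2q}\le\sum_{a=1}^k\|(\Gamma-DG)^qe_a\|_*^2\le n\Big(C\big(\sqrt D\,\vartheta_{2q}+\vartheta_{2q}^2\big)\Big)^{2q}.$$
Markov's inequality and $\vartheta_{2q}\le4\vartheta_L$ give the result. $\square$
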